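# Convergence of Split-Complex Gradient Algorithms for Complex-Valued Recurrent Neural Networks Without Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the standard, normalized, and adaptive normalized split-complex nonlinear gradient descent (SCNGD) algorithms assumes bounded recurrent weights, a learning rate below a threshold that depends on their bound, and, for strong convergence, finitely many stationary points. We remove these assumptions by adding two safeguards: backtracking and projection onto a slowly growing ball. The result covers the logistic function, tanh, and every other admissible activation that is definable in an o-minimal structure. For any training sequence of length \(Q\) and any initial weights, the error decreases monotonically, and the gradient at the current iterate is \(o(k^{-1/(6Q)})\). The weights either converge or tend to infinity. For almost all targets, the outputs converge in both cases. Two counterexamples show that, without the boundedness assumption, the original algorithms fail for all parameter values, and that backtracking alone can leave the gradient unbounded.

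## 1 Introduction

Complex-valued recurrent neural networks (CVRNNs) filter and predict signals that carry both amplitude and phase (Mandic & Goh, 2009). With a split-complex activation, the gradient of the error can be computed by complex real-time recurrent learning (Kechriotis & Manolakos, 1994). The learning rate may be constant, normalized by the output sensitivity, or normalized with an adaptive regularization term (Mandic, 2004). These choices give three classes of SCNGD algorithms.

Xu, Zhang, and Liu (2010) proved for all three classes that the error is monotone and its gradient tends to zero, provided that the recurrent weights stay bounded and the learning rate is small in terms of the bound. They also obtained convergence of the weights when the run stays in a compact set with finitely many stationary points. The boundedness assumption concerns the entire future of the run. A fixed penalty term enforces it (Zhang, Wu, Liu, & Yao, 2009), but the gradient that vanishes is then that of the penalized error.

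The finiteness assumption can be removed with the Łojasiewicz and Kurdyka inequalities (Kurdyka, 1998; Absil, Mahony, & Andrews, 2005; Ibragimov & Jentzen, 2026). That argument still needs an accumulation point. Josz (2023) derives boundedness of the iterates from boundedness of the gradient flow, but network flows can diverge (Kranz, Gallon, Dereich, & Jentzen, 2025). The results of Allen-Zhu, Li, and Song (2019) and Cayci and Eryilmaz (2024) for recurrent networks require large width and random initialization.

Two lines of work come closest to ours. Wang (2026) and Mu and Klabjan (2026) obtain stationarity guarantees for networks from smoothness bounds that grow polynomially with the weights; see also Patel and Berahas (2022). Summing a descent inequality under such bounds controls the smallest or the average gradient. When the learning rate must tend to zero, it does not show that the gradient sequence itself converges. In continuous time, Do, Jentzen, and Kuckuck (2026) proved that gradient trajectories of definable functions do not oscillate, which implies that the gradient vanishes along the flow. Our counterexamples show that this conclusion does not pass to the usual discrete algorithms.

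In this letter, we prove convergence of the whole gradient sequence, with an explicit rate, for safeguarded versions of the three algorithms. Nothing is assumed about the data, the width, the initial weights, or the size of the nominal learning rate. We know of no earlier last-iterate rate for recurrent networks in this generality.

The safeguards themselves are classical: the Armijo rule along the projection arc (Bertsekas, 1976) and expanding truncations (Chen & Zhu, 1986). The proof draws on the following ideas:

- bounds for near-critical values (Yomdin, 1983), obtained by integrating along definable curves as in Kurdyka (1998) and D'Acunto (2000);
- the use of noncritical values as barriers (Davis, Drusvyatskiy, Kakade, & Lee, 2020; Bolte, Le, Moulines, & Pauwels, 2024);
- a dimension count akin to that of Drusvyatskiy, Ioffe, and Lewis (2012).

The new step is to trap the error between two moving barriers that approach each other faster than the curvature grows.

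Sections 2 and 3 fix the notation and the network. Sections 4 and 5 describe the algorithms and their safeguards. Section 6 states the convergence theorems, section 7 gives the counterexamples, and section 8 concludes. All proofs are in the appendix.

## 2 Some Definitions

**Definition 1.** A complex vector or matrix is identified with the real vector of its real and imaginary parts. We write \(\langle\cdot,\cdot\rangle\) and \(\|\cdot\|\) for the Euclidean inner product and norm of such vectors.

**Definition 2.** For \(R>0\), the projection onto the ball of radius \(R\) is \(P_R(w)=Rw/\max\{R,\|w\|\}\).

**Definition 3.** An *o-minimal structure* is a collection of subsets of the spaces \(\mathbb R^m\), \(m\ge1\), with three properties. It contains all semialgebraic sets. It is closed under finite unions, complements, products, and coordinate projections. Its subsets of \(\mathbb R\) are finite unions of points and intervals. Its sets, and the maps whose graphs belong to it, are called *definable*.

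Any set described from definable data by a first-order formula is definable. In particular, sums, products, compositions, and derivatives of definable maps are definable.

## 3 CVRNN with Split-Complex Activation Function

The network has \(M\) neurons and \(N\) inputs. The input weights \(W_I\in\mathbb C^{M\times N}\) and the recurrent weights \(W_L\in\mathbb C^{M\times M}\) form a vector \(w\in\mathbb R^n\), where \(n=2M(N+M)\). Starting from \(y(0)=0\), the states are

\[
s(t)=W_Ix(t)+W_Ly(t-1),\qquad y(t)=G(\operatorname{re}s(t))+iG(\operatorname{im}s(t)), \tag{3.1}
\]

where \(G\) applies a function \(g:\mathbb R\to\mathbb R\) to each component. The output is the first component \(y_1(t)\).

For a training set \(\{x(t),d(t)\}_{t=1}^Q\), put \(Y(w)=(y_1(1),\dots,y_1(Q))\) and \(d=(d(1),\dots,d(Q))\). The error function and the total output sensitivity are

\[
E(w)=\tfrac12\|Y(w)-d\|^2,\qquad S(w)=\|DY(w)\|^2, \tag{3.2}
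\]

where \(DY\) is the real Jacobian matrix. The gradient \(\nabla E\) consists of the gradients \(\nabla_rE\) and \(\nabla_iE\) with respect to the real and imaginary parts of the weights.

## 4 Three Classes of SCNGD Algorithms

The original algorithms have the form

\[
w^{k+1}=w^k-\hat\eta(k)\nabla E(w^k). \tag{4.1}
\]

We call \(\hat\eta(k)\) the *nominal rate*. For the standard (SCNGD), normalized (SCNNGD), and adaptive normalized (SCANNGD) algorithms, it equals, respectively,

\[
\eta,\qquad \frac{\mu}{S(w^k)+\varepsilon},\qquad \frac{\mu}{S(w^k)+\varepsilon(k)}. \tag{4.2}
\]

Here \(\eta,\mu,\varepsilon,\varepsilon(0)>0\), and for a given sequence \(\rho(k)=O(1/k)\),

\[
\varepsilon(k)=\varepsilon(k-1)-\mu\rho(k)\,
\frac{\langle\nabla E(w^k),\nabla E(w^{k-1})\rangle}{\big(S(w^{k-1})+\varepsilon(k-1)\big)^2}. \tag{4.3}
\]

## 5 Safeguarded SCNGD Algorithms

Fix \(\sigma,\beta\in(0,1)\) and radii satisfying

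\[
\max\{1,\|w^0\|\}\le R_0\le R_1\le\cdots,\qquad R_k\to\infty,\qquad
\sup_k\big(R_{k+1}^{6Q}-R_k^{6Q}\big)<\infty. \tag{5.1}
\]

The main example is

\[
R_k=R_0(k+1)^{1/(6Q)}. \tag{5.2}
\]

The choice \(R_k=R_0\log(e+k)\) works for every \(Q\). The safeguarded update is

\[
w^{k+1}=P_{R_k}\big(w^k-\eta(k)\nabla E(w^k)\big), \tag{5.3}
\]

where \(\eta(k)\) is the first of \(\hat\eta(k),\beta\hat\eta(k),\beta^2\hat\eta(k),\dots\) for which

\[
E(w^{k+1})\le E(w^k)-\sigma\langle\nabla E(w^k),w^k-w^{k+1}\rangle. \tag{5.4}
\]

For SCANNGD, we also clip each \(\varepsilon(k)\) to an arbitrary fixed interval \([\varepsilon_{\min},\varepsilon_{\max}]\subset(0,\infty)\), so that the nominal rate stays positive.

Each trial costs one forward pass, and no smoothness constant has to be known. A nominal step that stays in the ball and passes test 5.4 is left unchanged.

## 6 Convergence Analysis

We make two assumptions, both on the activation alone:

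**A0.** \(g\) is definable in some o-minimal structure.

**A1.** \(g\) is \(C^2\), and \(g,g',g''\) are bounded.

**Remark 1.** Both assumptions hold for the logistic function, tanh, and arctan (van den Dries & Miller, 1996). Assumption A1 is the smoothness assumption of Xu et al. (2010). They do not need A0, but they assume that \(\{W_L^k\}\) is bounded (their A2) and that \(\{w^k\}\) lies in a compact set with finitely many stationary points (their A3).

**Theorem 1.** *Assume A0 and A1. For any training set, any \(w^0\), any \(\eta>0\), and any radii satisfying condition 5.1, the safeguarded SCNGD algorithm is well defined, and the following statements hold.*

*a. \(E(w^{k+1})\le E(w^k)\) for all \(k\).*

*b. \(R_k\|\nabla E(w^k)\|\to0\). In particular, with the radii of equation 5.2,*

\[
\|\nabla_rE(w^k)\|+\|\nabla_iE(w^k)\|=o\big(k^{-1/(6Q)}\big).
\]

*c. Either \(\sum_k\|w^{k+1}-w^k\|<\infty\) and \(w^k\) converges to a stationary point of \(E\), or \(\|w^k\|\to\infty\).*

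*d. There is a definable set \(\mathcal N\subset\mathbb C^Q\) of real dimension less than \(2Q\), depending only on the network and the inputs, such that for \(d\notin\mathcal N\) the outputs \(Y(w^k)\) converge in both cases of statement c.*

**Theorem 2.** *Statements a to d also hold for safeguarded SCNNGD and SCANNGD, for all values of their parameters.*

Statement b is the main result. It concerns the unpenalized error and the full gradient, including its component normal to the ball. Its exponent involves no Łojasiewicz exponent and does not depend on the data. Statement c follows from the known argument of Absil et al. (2005). Statement d supplies a form of strong convergence when the weights diverge.

**Remark 2.** The safeguards can be held in reserve. Choose a bound for \(W_L\) and parameters meeting the corresponding conditions of Xu et al. (2010). Run equation 4.1, and switch to the safeguarded algorithm at the first step that would violate the bound. If there is no such step, their theorem applies. Otherwise theorems 1 and 2 apply from that step on. Either way, the error is monotone and the gradient tends to zero.

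## 7 Counterexamples

In both examples, a real plane with coordinates \((a,b)\) is invariant under training. "Almost every" refers to Lebesgue measure on this plane.

The first example has \(M=N=1\), \(Q=2\), \(g=\tanh\), and

\[
x(1)=1+i,\quad x(2)=0,\quad d(1)=-1-i,\quad d(2)=2+2i. \tag{7.1}
\]

Take \(W_I=a\) and \(W_L=b\). The set \(U=\{a>0,\ b>0,\ E<4\}\) is open and contains \((0.1,100)\).

**Theorem 3.** *Fix any of the three algorithms of section 4, with any values of \(\eta,\mu,\varepsilon\) and any sequence \(\rho(k)=O(1/k)\). For almost every initial point in \(U\), either \(E(w^k)\) increases at some step or \(\nabla E(w^k)\not\to0\). For SCANNGD, this holds for almost every \((a,b,\varepsilon(0))\in U\times(0,\infty)\) whose run keeps \(\varepsilon(k)\) positive.*

Thus A2 cannot be deleted from the original theorems, however small the learning rate. Flynn (2017) showed that sigmoid networks have unbounded Hessians, and Ahn, Zhang, and Sra (2022) studied the instability of sharp stationary points. In our example, \(U\) contains no stationary point, and the instability occurs at infinity.

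The second example has \(M=1\), \(N=2\), and \(Q=11\). Let

\[
g(s)=0\ \ (s\le-2),\quad g(s)=s\ \ (|s|\le1),\quad g(s)=1\ \ (2\le s\le4),\quad g(s)=-1-\tfrac1s\ \ (s\ge5), \tag{7.2}
\]

and fill the gaps with polynomials so that \(g\) is \(C^2\). Then A0 and A1 hold. Let \(x(1)=(1,0)^T\), \(x(4)=(0,1)^T\), \(d(1)=1\), and \(d(2)=-1\), with all other inputs and targets zero. Take \(W_I=(3,a)\) and \(W_L=b\), and set

\[
L(b)=\sum_{j=0}^7b^{2j},\qquad \Omega=\{(a,b):b\ge b_0,\ L(b)a^2\le b^{-5}\}. \tag{7.3}
\]

**Theorem 4.** *Run the algorithm of section 5 without the projection, with \(\hat\eta(k)=1\), \(\sigma=1/4\), and \(\beta=1/10\). If \(b_0\) is large enough, then for almost every initial point in \(\Omega\),*

\[
\limsup_{k\to\infty}\|\nabla E(w^k)\|=\infty .
\]

Hence the projection cannot be omitted from theorem 1, even though backtracking alone keeps the error monotone.

## 8 Conclusion

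With backtracking and a slowly expanding ball, the three SCNGD algorithms have a monotone error and a vanishing gradient from every initial point, and their outputs converge for almost all targets. Theorems 3 and 4 show that the original algorithms must be changed to obtain such a result and that backtracking is not enough.

We do not claim that the exponent \(1/(6Q)\) is optimal. We have not proved convergence of the hidden states when the weights diverge. We also leave open whether a sufficiently small weight-dependent learning rate could replace the projection.

## Appendix: Proofs of Results

We use the following standard facts about o-minimal structures (van den Dries, 1998; van den Dries & Miller, 1996).

**F1.** From the nonempty members of a definable family of sets, one can select points by a definable map.

**F2.** For a definable family of maps \(\phi_\tau:I_\tau\to\mathbb R^m\) with \(I_\tau\subset\mathbb R\), there is \(J\) such that each \(I_\tau\) splits into at most \(J\) points and open intervals, with \(\phi_\tau\) of class \(C^1\) and coordinatewise monotone on each interval. Hence \(\int_{I_\tau}\|\phi_\tau'\|\le2mJ\sup\|\phi_\tau\|\).

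**F3.** A definable set is a finite union of \(C^2\) submanifolds (cells), each a point or definably \(C^2\)-diffeomorphic to an open cube. The members of a definable family have a uniformly bounded number of connected components. If a definable set \(A\subset\mathbb R^m\times\mathbb R^l\) has dimension at most \(m\), the points of \(\mathbb R^m\) with infinite fiber form a definable set of dimension less than \(m\).

**F4.** A bounded definable map \(\phi\) on a half-line is eventually \(C^1\) and satisfies \(R\phi'(R)\to0\) as \(R\to\infty\). Indeed, each coordinate of \(R\phi'(R)\) is eventually monotone, and a nonzero limit would make \(\phi\) unbounded.

We also use Kurdyka's (1998) inequality, in the form given by Attouch, Bolte, Redont, and Soubeyran (2010).

**F5.** Let \(E\) be definable and \(C^1\), and fix \(w^*\). There are \(r>0\) and a continuous concave increasing function \(\chi\) on \([0,r)\), of class \(C^1\) on \((0,r)\) and with \(\chi(0)=0\), such that

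\[
\chi'(E(w)-E(w^*))\,\|\nabla E(w)\|\ge1
\]

whenever \(\|w-w^*\|<r\) and \(0<E(w)-E(w^*)<r\).

The letters \(c\) and \(C\) denote positive constants that may change from line to line. We write \(E_k=E(w^k)\) and \(\Delta w^k=w^{k+1}-w^k\).

### A.1 Convergence Analysis for Safeguarded SCNGD

By A0 and A1, the maps \(Y\) and \(E\) are definable, bounded, and \(C^2\). Put \(p=2Q-2\). The only property of the nominal rates that we use is

\[
cR_k^{-p}\le\hat\eta(k)\le C, \tag{A.1}
\]

which holds for a constant rate. Note that \(w^k\) and \(w^{k+1}\) both lie in the ball of radius \(R_k\).

**Lemma 1.** *For \(R\ge1\) and \(\|w\|\le R\),*

\[
\|DY(w)\|+\|\nabla E(w)\|\le CR^{Q-1},\qquad \|\nabla^2E(w)\|\le CR^{p}.
\]

**Proof.** Let dots denote derivatives along a unit direction \((V_I,V_L)\) in weight space. Equation 3.1 gives

\[
\dot s(t)=V_Ix(t)+V_Ly(t-1)+W_L\dot y(t-1),\qquad
\ddot s(t)=2V_L\dot y(t-1)+W_L\ddot y(t-1).
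\]

By A1, the states are bounded, \(\|\dot y(t)\|\le C\|\dot s(t)\|\), and \(\|\ddot y(t)\|\le C(\|\dot s(t)\|^2+\|\ddot s(t)\|)\). Induction from \(y(0)=0\) gives \(\|\dot y(t)\|\le CR^{t-1}\) and \(\|\ddot y(t)\|\le CR^{2t-2}\). Finally, \(\dot E=\langle Y-d,\dot Y\rangle\) and \(\ddot E=\|\dot Y\|^2+\langle Y-d,\ddot Y\rangle\). ∎

**Lemma 2.** *The backtracking terminates. There is \(c_0>0\) such that, with*

\[
h(R)=c_0R^{-p},\qquad \Psi(w,R)=\frac{w-P_R(w-h(R)\nabla E(w))}{h(R)},
\]

*we have*

\[
E_k-E_{k+1}\ge c\|\Delta w^k\|^2,\qquad
E_k-E_{k+1}\ge\sigma h(R_k)\|\Psi(w^k,R_k)\|^2. \tag{A.2}
\]

**Proof.** Put \(w(\eta)=P_{R_k}(w^k-\eta\nabla E(w^k))\) and \(H(\eta)=\langle\nabla E(w^k),w^k-w(\eta)\rangle\). The variational inequality for the projection gives

\[
H(\eta)\ge\|w^k-w(\eta)\|^2/\eta. \tag{A.3}
\]

Since the projection is a monotone map, \(H\) is nondecreasing.

Let \(\Lambda=CR_k^p\) be the Hessian bound of lemma 1. Taylor's formula and equation A.3 give

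\[
E(w(\eta))\le E_k-(1-\Lambda\eta/2)H(\eta).
\]

So every \(\eta\le2(1-\sigma)/\Lambda\) passes test 5.4. With equation A.1, this yields \(h(R_k)\le\eta(k)\le C\) for a suitable \(c_0\). Now \(E_k-E_{k+1}\ge\sigma H(\eta(k))\ge\sigma H(h(R_k))\), and equation A.3 gives both inequalities. ∎

For \(\|w\|\le R\), abbreviate \(h=h(R)\) and \(\Psi=\Psi(w,R)\), and put

\[
w^+=w-h\Psi,\qquad \nu=\Psi-\nabla E(w). \tag{A.4}
\]

Then \(w^+\) is the projection of \(w-h\nabla E(w)\), and \(h\nu\) is the difference between that point and \(w^+\). Hence \(\|\nu\|\le\|\nabla E(w)\|\). Moreover, either \(\nu=0\), or \(\|w^+\|=R\) and \(\nu=\|\nu\|w^+/R\).

**Lemma 3.** *There are constants \(J\) and \(C_1\) such that, for all \(R\ge1\) and \(\gamma>0\), the set*

\[
V(R,\gamma)=\{E(w):\|w\|\le R,\ \|\Psi(w,R)\|\le\gamma\}
\]

*is a union of at most \(J\) points and intervals of total length at most \(C_1\gamma R\).*

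**Proof.** These sets form a definable family, so F3 provides \(J\). By F1, choose for each \(e\in V(R,\gamma)\) an admissible point \(w(e)\) with \(E(w(e))=e\), definably in \((e,R,\gamma)\). By F2, the maps \(w(e)\) and \(\Psi(w(e),R)\) are piecewise \(C^1\) in \(e\), and

\[
\int\|w'\|\,de\le CR,\qquad \int\|\Psi'\|\,de\le C\gamma,
\]

with \(C\) independent of \(R\) and \(\gamma\).

Let \(e_0\) be an interior point of a piece. The function \(e\mapsto\langle\nu(e_0),w^+(e)\rangle\) is maximal at \(e_0\), so \(\langle\nu,(w^+)'\rangle=0\) there. Differentiating \(E(w(e))=e\) and using equation A.4, we get

\[
1=\langle\Psi,w'\rangle-h\langle\nu,\Psi'\rangle\le\gamma\|w'\|+h\|\nabla E\|\,\|\Psi'\|.
\]

Lemma 1 gives \(h\|\nabla E\|\le C\). Integration over \(V(R,\gamma)\) completes the proof. ∎

**Lemma 4.** *We have \(R_k^{2Q}(E_k-E_{k+1})\to0\).*

**Proof.** Condition 5.1 implies \(\log(R_{k+1}/R_k)\le CR_k^{-6Q}\). Since \(R_k\to\infty\), it follows that \(\sum_kR_k^{-6Q}=\infty\). By F4, every bounded definable function \(\ell\) satisfies

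\[
|\ell(R_{k+1})-\ell(R_k)|\le\sup_{R\ge R_k}|R\ell'(R)|\,\log\frac{R_{k+1}}{R_k}=o(R_k^{-6Q}). \tag{A.5}
\]

Fix \(\theta\in(0,1]\). Put \(\delta(R)=\theta R^{-2Q}\) and \(V_R=V(R,\delta(R)/R)\). By equation A.2,

\[
E_k\notin V_{R_k}\quad\Longrightarrow\quad E_k-E_{k+1}\ge\sigma c_0\theta^2R_k^{-6Q}. \tag{A.6}
\]

These lower bounds are not summable, so \(E_k\in V_{R_k}\) for infinitely many \(k\).

Consider the closed \(2\delta(R)\)-neighborhood of \(V_R\). By lemma 3, it has at most \(J\) components, each of length at most \((C_1+4J)\delta(R)\). The number of components is a definable function of \(R\), so it is eventually constant. Their endpoints, taken in increasing order, are bounded definable functions of \(R\). We can therefore select one component \([\alpha_-(R),\alpha_+(R)]\) such that

\[
E_k\in V_{R_k}\cap[\alpha_-(R_k),\alpha_+(R_k)]\quad\text{for infinitely many }k. \tag{A.7}
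\]

By construction,

\[
V_R\cap[\alpha_-,\alpha_+]\subset[\alpha_-+2\delta,\ \alpha_+-2\delta]. \tag{A.8}
\]

Let \(\ell\) be either \(\alpha_+\) or \(\alpha_-+\delta\). In both cases, \([\ell-\delta,\ell]\) does not meet \(V_R\). Suppose that \(E_k\le\ell(R_k)\). Then either \(E_k<\ell(R_k)-\delta(R_k)\), or equation A.6 applies. For all large \(k\), equation A.5 therefore gives

\[
E_{k+1}\le\ell(R_k)-\min\{\delta(R_k),\ \sigma c_0\theta^2R_k^{-6Q}\}\le\ell(R_{k+1}).
\]

Thus the inequality \(E_k\le\ell(R_k)\), once true at a large index, stays true.

For \(\ell=\alpha_+\), equation A.7 shows that it holds for all large \(k\). For \(\ell=\alpha_-+\delta\), equations A.7 and A.8 show that it fails infinitely often, so it fails for all large \(k\). Consequently,

\[
E_k-E_{k+1}\le\alpha_+(R_k)-\alpha_-(R_{k+1})\le(C_1+4J)\theta R_k^{-2Q}+o(R_k^{-6Q}).
\]

The constants \(C_1\) and \(J\) do not depend on \(\theta\), which is arbitrary. ∎

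**Lemma 5.** *Let \(\theta>0\). For all sufficiently large \(R\), every \(w\) with \(\|w\|\le R\) and \(R\|\Psi(w,R)\|\le\theta\) satisfies \(R\|\nabla E(w)\|\le3\theta\).*

**Proof.** Otherwise the definable set of radii at which the assertion fails is unbounded, so it contains a half-line. Choose a violating point \(w(R)\) definably. Then \(R\|\nu\|>2\theta\). Hence \(\|w^+\|=R\), and differentiating this identity gives \(\langle\nu,(w^+)'\rangle=\|\nu\|\).

Fact F4, applied to \(w(R)/R\) and to \(h\Psi\), gives \(\|w'\|\le1+o(1)\) and \((h\Psi)'\to0\). Therefore

\[
R\frac{d}{dR}E(w(R))=R\langle\Psi,w'\rangle-R\|\nu\|-R\langle\nu,(h\Psi)'\rangle\le-\theta+o(1).
\]

This contradicts F4 for the bounded function \(E(w(R))\). ∎

For the last lemma, the target is regarded as a variable. Let \(\Gamma\) be the set of pairs \((d,v)\in\mathbb R^{2Q}\times\mathbb R^{2Q}\) with the following property: for every \(\theta>0\) and all sufficiently large \(R\), some \(w\) satisfies

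\[
\|w\|\le R,\qquad \|Y(w)-v\|\le\theta,\qquad R\,\|DY(w)^T(Y(w)-d)\|\le\theta. \tag{A.9}
\]

This set is definable.

**Lemma 6.** *The dimension of \(\Gamma\) is at most \(2Q\).*

**Proof.** Let \((d(\tau),v(\tau))\), \(0\le\tau\le1\), be a definable \(C^1\) curve in \(\Gamma\). For \(\theta\in(0,1]\) and \(R\ge1\), let \(I(\theta,R)\) be the set of \(\tau\) at which equation A.9 has a solution. Choose a solution \(w(\tau)\) definably in \((\tau,\theta,R)\), and put \(Z(\tau)=Y(w(\tau))\).

By F2, apart from finitely many points, \(I(\theta,R)\) consists of a bounded number of intervals on which \(w\) is \(C^1\). Moreover,

\[
\int_{I(\theta,R)}|\langle Z-d,Z'\rangle|\le\frac{\theta}{R}\int_{I(\theta,R)}\|w'\|\le C\theta.
\]

On each of these intervals, with one-sided limits at the ends,

\[
\int\langle Z-d,Z'\rangle=\Big[\tfrac12\|Z-d\|^2\Big]+\int\langle Z-d,d'\rangle.
\]

The same identity holds with \(v\) in place of \(Z\). Since \(\|Z-v\|\le\theta\), the two right sides differ by at most \(C\theta\). Hence

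\[
\Big|\int_{I(\theta,R)}\langle v-d,v'\rangle\Big|\le C\theta,
\]

with \(C\) independent of \(\theta\) and \(R\). Every \(\tau\) belongs to \(I(\theta,R)\) for all large \(R\). Letting \(R\to\infty\) and then \(\theta\to0\), we obtain \(\int_0^1\langle v-d,v'\rangle=0\).

This applies to every subarc of every such curve. In the linear coordinates \((r,v)\) with \(r=v-d\), the form \(\sum_jr_j\,\mathrm dv_j\) therefore vanishes on each cell of \(\Gamma\). So does its exterior derivative \(\sum_j\mathrm dr_j\wedge\mathrm dv_j\). This form is nondegenerate on \(\mathbb R^{4Q}\), so any subspace on which it vanishes has dimension at most \(2Q\). ∎

**Proof of Theorem 1.** (a) This follows from equation A.2.

(b) By equation A.2 and lemma 4,

\[
\sigma c_0R_k^2\|\Psi(w^k,R_k)\|^2\le R_k^{2Q}(E_k-E_{k+1})\to0.
\]

Lemma 5 now gives \(R_k\|\nabla E(w^k)\|\to0\).

(c) If \(\|w^k\|\not\to\infty\), there is an accumulation point \(w^*\). It is stationary by statement b, and \(E_k\) decreases to \(E_*=E(w^*)\). If \(E_k=E_*\) for some \(k\), equation A.2 shows that the sequence is eventually constant.

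Otherwise take \(r\) and \(\chi\) from F5. For large \(k\) with \(\|w^k-w^*\|<r\), the projection is inactive, because \(R_k\to\infty\) and \(\eta(k)\nabla E(w^k)\to0\). Test 5.4 then reads \(E_k-E_{k+1}\ge\sigma\|\nabla E(w^k)\|\,\|\Delta w^k\|\). By F5 and concavity,

\[
\sigma\|\Delta w^k\|\le\chi(E_k-E_*)-\chi(E_{k+1}-E_*).
\]

Start at a large \(k\) with \(\|w^k-w^*\|+\chi(E_k-E_*)/\sigma<r\). By induction and telescoping, the sequence stays in this ball and has finite length. Hence it converges to \(w^*\).

(d) Let \(\mathcal N\) be the set of \(d\) over which the fiber of \(\Gamma\) is infinite. By lemma 6 and F3, it is definable and has dimension less than \(2Q\).

Let \(v\) be an accumulation point of the bounded sequence \(Y(w^k)\), and let \(\theta>0\). By statement b, the definable set of radii for which equation A.9 is solvable is unbounded. It therefore contains a half-line, so \((d,v)\in\Gamma\). For \(d\notin\mathcal N\), there are thus finitely many accumulation points.

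Equation A.2 and lemma 4 give \(\|\Delta w^k\|=o(R_k^{-Q})\). By lemma 1, \(\|Y(w^{k+1})-Y(w^k)\|\to0\). A bounded sequence with vanishing increments has a connected set of accumulation points, so there is exactly one. ∎

### A.2 Convergence Analysis for Safeguarded SCNNGD and SCANNGD

**Proof of Theorem 2.** Lemma 1 gives \(0\le S(w^k)\le CR_k^p\). For SCANNGD, it follows that

\[
\frac{\mu}{C+\varepsilon_{\max}}R_k^{-p}\le\hat\eta(k)\le\frac{\mu}{\varepsilon_{\min}}.
\]

The same bounds hold for SCNNGD with \(\varepsilon_{\min}=\varepsilon_{\max}=\varepsilon\). Thus equation A.1 holds, and section A.1 applies unchanged. ∎

### A.3 Failure of the Original Algorithms

Both counterexamples use the following lemma.

**Lemma 7.** *Let \(\Phi_\tau:O\to\mathbb R^m\) be countably many \(C^1\) maps from one definable family, where \(O\subset\mathbb R^m\) is open and each Jacobian determinant is nonzero almost everywhere. For each \(k\), fix a set \(\mathcal W_k\) of at most \(4^k\) words \((\tau_0,\dots,\tau_{k-1})\). Fix also a null set \(Z\).*

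*For almost every \(\xi_0\), no orbit \(\xi_{k+1}=\Phi_{\tau_k}(\xi_k)\) in \(O\) meets \(Z\) or a critical point of these maps, and no such orbit satisfies all three conditions*

\[
(\tau_0,\dots,\tau_{k-1})\in\mathcal W_k\ \text{ for large }k,\qquad \|\xi_k\|=O(k),\qquad
\frac1k\sum_{j<k}\log|\det D\Phi_{\tau_j}(\xi_j)|\to\infty.
\]

**Proof.** Each map is a local diffeomorphism outside a null set, so preimages of null sets are null. There are countably many finite words, which proves the first assertion.

Noncritical preimages of a point are isolated in its fiber, so F3 bounds their number by a constant \(J\). The composition \(\Phi_\omega\) along a word of length \(k\) thus has at most \(J^k\) noncritical preimages of any point. By the area formula, the set

\[
\{\xi:\ \|\Phi_\omega(\xi)\|\le k^2,\ |\det D\Phi_\omega(\xi)|\ge(8J)^k\}
\]

has measure at most \(Ck^{2m}8^{-k}\). The union over \(\omega\in\mathcal W_k\) has measure at most \(Ck^{2m}2^{-k}\), which is summable. The initial point of an orbit satisfying the three conditions lies in this union for all large \(k\). Such points form a null set by the Borel–Cantelli lemma. ∎

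**Proof of Theorem 3.** The map \(z\mapsto i\bar z\) fixes the data in equation 7.1 and commutes with the activation. Hence \(E\) is unchanged when the weights are conjugated, and real weights remain real during training.

Put \(u=\tanh a\), \(s=bu\), \(\phi(s)=(2-\tanh s)^2\), and \(q=-\phi'(s)>0\). At real weights,

\[
E=(1+u)^2+\phi(s),\qquad E_a=(1-u^2)\big(2(1+u)-qb\big),\qquad E_b=-qu,
\]

\[
S=4(1-u^2)^2+4\big(b^2(1-u^2)^2+u^2\big)\operatorname{sech}^4s.
\]

Consider a run from \(U\) with nonincreasing error and vanishing gradient. If \(w^k\in U\), then \(b\) increases at the next step, and \(E<4\) forces \(u>0\) again. So the run stays in \(U\), where \((1+u)^2<3\). It follows that

\[
2(1+u)-qb\to0,\qquad qu\to0. \tag{A.10}
\]

Along a subsequence with bounded \(s\), equation A.10 would give \(u\to0\) with \(b\) bounded, and hence \(E\to5\). This is impossible, so \(s\to\infty\). Multiplying the first relation by \(u\) and using \(qs\to0\), we obtain \(u\to0\). Thus \(qb\to2\) and \(b\to\infty\).

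As \(s\to\infty\), we have \(q\sim2\operatorname{sech}^2s\) and \(\phi''\sim2q\). Direct differentiation gives

\[
E_{aa}=(1-u^2)^2(2+\phi''b^2)-2uE_a\sim4b,\qquad
E_{ab}=(1-u^2)(\phi''s-q)\to0,
\]

\[
E_{bb}=\phi''u^2\to0,\qquad S\to8,\qquad S_a=O(b),\qquad S_b\to0. \tag{A.11}
\]

In all three algorithms, the rate \(\hat\eta\) is bounded. It is at least \(c/\log k\) for large \(k\), because equation 4.3 gives \(\varepsilon(k)=O(\log k)\). For large \(k\), the increment of \(b\) is

\[
\hat\eta qu=\hat\eta(qb)s/b^2\ge\hat\eta/b^2.
\]

Hence \(b^3\ge ck/\log k\), and \(\hat\eta b\to\infty\).

Regard one step as a map \((a,b)\mapsto(a',b')\). By equation A.11, \(\hat\eta_a=O(\hat\eta b)\) and \(\hat\eta_b\to0\). Therefore

\[
\frac{\partial(a',b')}{\partial(a,b)}=
\begin{pmatrix}-4\hat\eta b\,(1+o(1))&o(1)\\ o(\hat\eta b)&1+o(1)\end{pmatrix}.
\]

For SCANNGD, there is a third coordinate,

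\[
\varepsilon'=\varepsilon-(\rho/\mu)\hat\eta^2\langle\nabla E(w'),\nabla E(w)\rangle.
\]

The \(\varepsilon\)-derivatives of \(a'\) and \(b'\) are \(o(1)\). Subtracting multiples of the first two rows removes the terms of the third row that arise through \(w'\). The remaining row is \((o(\hat\eta b),\,o(1),\,1+o(1))\).

In every case, dividing the first column by \(-4\hat\eta b\) leaves a matrix that tends to the identity. So the absolute Jacobian determinant tends to infinity along the run. The state grows at most linearly in \(k\).

The step maps are real analytic on \(\mathbb R^2\) or \(\mathbb R^2\times(0,\infty)\), and they belong to a definable family with parameter \(\rho\). Their determinants tend to \(1\) as \(a=b\to\infty\), so they are nonzero almost everywhere. Lemma 7, with one word of each length, shows that the runs under consideration start in a null set. ∎

### A.4 Failure of Backtracking Without Projection

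**Proof of Theorem 4.** For \(b\ge5\), we have \(y(1)=1\), \(y(2)=-1-1/b\), \(y(3)=0\), and \(y(4)=g(a)\). The first input weight stays fixed because \(g'(3)=0\). Imaginary perturbations of the weights change only the imaginary parts of the states to first order, and the imaginary residuals vanish. So the weights remain real. On the invariant plane,

\[
E=\frac1{2b^2}+T(a,b),\qquad T=\frac12\sum_{t=4}^{11}y(t)^2.
\]

Call a point *linear* if \(b^7|a|\le1\). At such a point, \(T=La^2/2\), where \(L=L(b)\). Every point of \(\Omega\) is linear. By induction on \(t\), so is every point with \(|a|\le1\) and \(T<1/(2b^2)\). All asymptotic estimates below are uniform as \(b\to\infty\).

*Step 1: The accepted rate.* In \(\Omega\), put

\[
z=E_a=La,\qquad \gamma=-E_b=b^{-3}(1+o(1)).
\]

For a trial rate \(\eta\le1\), put \(\ell=\eta L\). The trial point is \(a'=(1-\ell)a\), \(b'=b+\eta\gamma\). With \(T'=T(a',b')\), test 5.4 becomes

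\[
T'-T+\tfrac14\eta z^2\le\big(\tfrac34+o(1)\big)\eta\gamma^2. \tag{A.12}
\]

We first check that accepted steps remain in \(\Omega\).

- If \(|z|\ge3\gamma\), equation A.12 gives \(0\le T'\le(1-\ell/4)T\). Thus \(|a'|\le3|a|\), and the new point is linear. It lies in \(\Omega\) because \((b'/b)^5\le1+\eta\le1+\ell/4\).
- If \(|z|<3\gamma\), then \(|a'|\le1\) and \(T'\le2\gamma^2\). Again the new point is linear and lies in \(\Omega\).

For a linear trial point, equation A.12 reads

\[
z^2\big(\ell-\tfrac32+o(1+\ell)\big)\le\big(\tfrac32+o(1)\big)\gamma^2.
\]

A trial with \(\ell\le5/4\) or \(\ell z^2\le\gamma^2\) is linear, since then \(La'^2\le\max\{La^2,\gamma^2\}\). Such a trial therefore passes the test. For \(z\ne0\), the accepted step satisfies

\[
\ell\le2+\frac{2\gamma^2}{z^2},\qquad\text{and either }\ \eta=1\ \text{ or }\ \ell>\max\Big\{\frac18,\frac{\gamma^2}{10z^2}\Big\}. \tag{A.13}
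\]

In particular, \(b\) increases to infinity along the run.

On \(\Omega\), the step with \(\eta=10^{-j}\) agrees with a rational map \(\Phi_j\) on \(\{b>0\}\), whose determinant is

\[
(1-\ell)(1-\eta E_{bb})-(\eta L'(b)a)^2. \tag{A.14}
\]

This is not identically zero, and \(E_{bb}=o(1)\) in \(\Omega\). We apply lemma 7 to these maps, with \(Z=\{a=0\}\). For \(\mathcal W_k\), we take the words with \(j_0+\dots+j_{k-1}\le k\), of which there are \(\binom{2k}{k}\le4^k\).

Fix an initial point outside the resulting null set. Suppose, for a contradiction, that \(|z|\le K\) throughout the run.

*Step 2: A gap in the values of \(z\).* If \(b/L\le|z|\le b^{-7}\), equation A.13 gives

\[
|z'|\ge(\ell-1)|z|\ge\tfrac12\min\Big\{L|z|,\frac{\gamma^2}{10|z|}\Big\}\ge\frac b{21}.
\]

This is impossible for large \(k\). So every late point is either *high*, with \(|z|>b^{-7}\), or *low*, with \(|z|<b/L\).

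At a low point, \(Lz^2\le\gamma^2\), so the *full* step \(\eta=1\) is accepted. It raises \(\log L\) by an amount between \(cb^{-4}\) and \(Cb^{-4}\). At a high point, \(\ell\le3b^8\), and \(\log L\) rises by \(O(b^{-10})\).

Call a step *short* if \(\ell\le3\). Every other step at least doubles \(|z|\). Hence short steps occur infinitely often. From a high point, the run remains high until the next short step, which comes within \(O(\log b)\) steps.

*Step 3: All late short steps end at low points.* At a short step, put \(\kappa=|1-\ell|\). Equation A.13 gives \(\ell>1/8\) and \(|z|\ge\gamma/6\), so

\[
\kappa\gamma/6\le|z'|\le2K\kappa. \tag{A.15}
\]

Let \(\delta\) be the distance from \(\log L\) to the integer multiples of \(\log10\). Since \(\ell=10^{-j}L\in(1/8,3]\), we have \(c\kappa\le\delta\le C\kappa\). By equation A.15, a short step ending at a high point has \(\delta\ge cb^{-7}\). One ending at a low point has \(\delta\le Cb^{-10}\).

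Suppose that a late short step ends at a high point. Before the next short step, \(\log L\) rises by only \(O(b^{-10}\log b)\). It therefore crosses no multiple of \(\log10\), and it remains too far from those multiples for the next short step to end at a low point. By induction, \(\log L\) never crosses another multiple of \(\log10\). This contradicts \(b\to\infty\).

*Step 4: Expansion of area.* Each late short step has \(\delta=O(b^{-10})\) and is followed by a full step, which raises \(\log L\) by at least \(cb^{-4}\). Consecutive late short steps must therefore occur near different multiples of \(\log10\). At least \(cb^4\) full steps lie between them, where \(b\) is the value at the earlier one. Each of these doubles \(|z|\), so equation A.15 gives \(\kappa\le Cb^32^{-cb^4}\).

At a short step, \(|\eta L'(b)a|\ge cb^{-18}\). By the bound on \(\kappa\), determinant A.14 has modulus at least \(b^{-37}\) at late short steps. At every other late step, \(|\eta L'(b)a|\le C|a'|=o(1)\), so the modulus is at least \(\ell/2\). This exceeds \(1\), and it tends to infinity along the full steps.

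Since \(b=O(k)\), there are \(O(\log k)\) short steps before time \(k\), and \(O(\log^2k)\) steps that are not full. Each of the latter has \(j=O(\log k)\). The word of the run thus belongs to \(\mathcal W_k\) for large \(k\), and the average of the logarithms of the absolute determinants tends to infinity. This contradicts lemma 7.

Therefore \(z=E_a\) is unbounded along the run. ∎
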